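\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Commitment Capacity of Reverse Elastic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse elastic channel (REC) is a binary symmetric channel whose crossover probability $\delta$ can be secretly lowered, as far as $\gamma$, by a dishonest sender. For $0<\gamma<\delta<1/2$, Budkuley, Joshi, Mamindlapally and Yadav identified its commitment capacity as $H(\delta)-H(\kappa)$, where $\kappa=(\delta-\gamma)/(1-2\gamma)$. We give a short, self-contained proof of both halves of this theorem, with arbitrary two-way public discussion allowed in the commit phase.

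The converse rests on one observation: $H(\delta)-H(\kappa)$ is the mutual information between the honest channel noise and the part of it that a cheating sender cannot remove. Data processing on the noise then replaces single-letterization and the optimization over input distributions. For achievability, a fixed labelling of the input strings and one hash challenge suffice. Beyond elementary properties of entropy, we use only the inequalities of Fano, Jensen and Hoeffding and the volume bound for a Hamming ball.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice claims that she can predict the score of tomorrow's match. She will not tell Bob her prediction today, since he might bet on it, and Bob will not believe a prediction announced after the final whistle. What they need is a \emph{commitment} protocol~\cite{blum}. Its \emph{commit} phase ties Alice to a string while telling Bob essentially nothing about it. In its \emph{reveal} phase she discloses the string and he checks it.

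Against computationally unbounded parties, noiseless communication cannot provide both guarantees, but a noisy channel can~\cite{ck88}. Winter, Nascimento and Imai~\cite{wni} determined the best number of committed bits per channel use, the \emph{commitment capacity}, for discrete memoryless channels. For the binary symmetric channel BSC($\delta$) it is $H(\delta)$.

\textbf{Unreliable Channels:}
A cheater may have a better channel than the honest party believes. In the \emph{unfair noisy channel} UNC$[\gamma,\delta]$ of Damg{\aa}rd, Kilian and Salvail~\cite{dks}, a protocol must work for every crossover probability in $[\gamma,\delta]$, and either party may choose the value when cheating. In the \emph{elastic channel}~\cite{kms}, the honest value is $\delta$ and only the receiver can lower it. We are concerned with the opposite case.

\begin{definition}[Reverse elastic channel (REC)]
Let $0<\gamma<\delta<1/2$. The REC$[\gamma,\delta]$ is a memoryless BSC from Alice to Bob. Its crossover probability is $\delta$ if Alice is honest. A dishonest Alice may replace it by any $s\in[\gamma,\delta]$ without Bob's knowledge. Bob has no control over it.
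\end{definition}

Cr\'epeau, Dowsley and Nascimento~\cite{cdn} conjectured a formula for the commitment capacity of the REC, and Budkuley \emph{et al.}~\cite{bjmy} obtained it by developing the methods that~\cite{cdn} used for UNCs. The converse in~\cite{bjmy} passes through the Csisz\'ar--K\"orner identity~\cite{ck78}, time-sharing and auxiliary random variables, and a max--min problem. The protocol in~\cite{bjmy} has two hash challenges. Its analysis uses a tail bound for $4n$-wise independent variables~\cite{br}, chain rules for smooth entropies, the leftover hash lemma, and a conversion from statistical distance to mutual information~\cite{dpp}. We know of no simpler proof in later work.

\textbf{Contributions:}
The capacity formula is due to~\cite{cdn,bjmy}. Our contribution is a simpler proof of it.

\noindent$\bullet$ We prove the converse by applying data processing to the channel \emph{noise} (Section~\ref{sec:converse}). The noise is independent and identically distributed (i.i.d.) however the parties interact, so nothing remains to be single-letterized or optimized.

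\noindent$\bullet$ We achieve capacity with a protocol in which Bob sends one message (Section~\ref{sec:achieve}). A union bound replaces the first hash challenge and its tail bound. Bob's information is bounded directly by Jensen's inequality, with no smooth entropies and no change of secrecy criterion.

Several ingredients are borrowed. The use of Fano's inequality in commitment converses goes back to~\cite{wni}, and the splitting of a BSC into two is used in~\cite{dks,cdn,bjmy}. Resampling an opening given the transcript is the standard attack on noiseless commitment. Interactive converses by a different method, hypothesis testing, appear in~\cite{tw} for commitment from correlated sources and in~\cite{htw} for degraded wiretap channels. Our protocol keeps the plan of~\cite{dks,cdn,bjmy}: confine Alice to a short list, hash the list down to one element, and mask the string with an extracted key. Announcing a fixed function of the input is also familiar; for example, \cite{whp} announces a coset of a code with large minimum distance. The sources of our two lemmas for achievability are named where they are stated.

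\textbf{Organization of paper:}
Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and the model, and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:converse} and~\ref{sec:achieve} contain the converse and the protocol. Section~\ref{sec:conclusion} notes a consequence for channels that both parties can alter. The appendix proves the three lemmas.

\section{Notation and Preliminaries}\label{sec:notation}

Random variables are in upper case and vectors of length $n$ are in boldface. Logarithms are to base $2$. For $p,q\in[0,1]$, $H(p)$ is the binary entropy and $p*q:=p(1-q)+(1-p)q$. We write $\oplus$ for addition modulo $2$ and $d_H$ for Hamming distance. The random variable $P(X|U)$ is the conditional probability $P_{X|U}(x|u)$ evaluated at $(x,u)=(X,U)$. All alphabets are finite.

Matrices are over $\mathbb{F}_2$. If $G$ is a uniformly random $t\times n$ matrix and $\bx\neq\bx'$, then $G(\bx\oplus\bx')$ is uniform, so
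\begin{equation}\label{eq:collision}
\bbP(G\bx=G\bx')=2^{-t}.
\end{equation}
We also use three textbook facts~\cite{ct,hoeffding,vanlint}.
\begin{itemize}
\item \emph{Fano's inequality:} if $C,\hat C\in\{0,1\}^\ell$, then $H(C|\hat C)\le 1+\ell\,\bbP(\hat C\neq C)$.
\item \emph{Hoeffding's inequality:} if $S$ is a sum of $n$ independent variables, each confined to an interval of length $b$, and $u>0$, then $\bbP(S\ge\bbE S+nu)$ and $\bbP(S\le\bbE S-nu)$ are both at most $e^{-2nu^2/b^2}$.
\item \emph{Volume bound:} for $\rho\le1/2$, a Hamming ball of radius $\rho n$ in $\{0,1\}^n$ has at most $2^{nH(\rho)}$ points.
\end{itemize}

\section{System Model and Problem Description}\label{sec:model}

The model is that of~\cite{bjmy}. Alice holds a uniformly random string $C\in\{0,1\}^\ell$, where $\ell:=\lceil nR\rceil$. Alice and Bob have private randomness $K_A$ and $K_B$, and $C,K_A,K_B$ are independent. Besides the REC, which gives Alice no feedback, they share a noiseless authenticated two-way link.

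\begin{definition}[$(n,R)$-commitment protocol]
Such a protocol has two phases.

$(a)$ \emph{Commit phase:} Alice sends $\bX=(X_1,\dots,X_n)$ over the REC and Bob receives $\bY$. Before, between and after these uses they may exchange finitely many noiseless messages, whose transcript is $M$. Every channel input and every message is a function of what its sender knows at that time. Bob's view at the end is $V_B=(\bY,K_B,M)$.

$(b)$ \emph{Reveal phase:} Alice announces an \emph{opening} $(\bar c,\bar\bx)$, which is $(C,\bX)$ if she is honest. Bob computes a test $T(\bar c,\bar\bx,V_B)\in\{0,1\}$ and accepts if $T=1$.
\end{definition}

\begin{definition}[$\epsilon$-sound]
When both parties are honest, $\bbP(T(c,\bX,V_B)=0\mid C=c)\le\epsilon$ for every $c$.
\end{definition}

\begin{definition}[$\epsilon$-concealing]
When Alice is honest, $I(C;V_B)\le\epsilon$ for every strategy of Bob.
\end{definition}

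\begin{definition}[$\epsilon$-binding]
When Bob is honest, every strategy of Alice that chooses $s\in[\gamma,\delta]$, plays the commit phase and produces two openings $(\bar C,\bar\bX)$ and $(\hat C,\hat\bX)$ satisfies\footnote{The openings may depend on Alice's view, as in~\cite[Eq.~(B2)]{wni} and in the binding analyses of~\cite{cdn,bjmy}. Requiring $\bar C\neq\hat C$ always gives the same definition, since Alice can change $\hat C$ whenever the two coincide.}
\[
\bbP\big(\bar C\neq\hat C,\ T(\bar C,\bar\bX,V_B)=T(\hat C,\hat\bX,V_B)=1\big)\le\epsilon .
\]
\end{definition}

We call a protocol \emph{$\epsilon$-secure} if it has all three properties. A rate $R$ is \emph{achievable} if, for every $\epsilon>0$, $\epsilon$-secure $(n,R)$-commitment protocols exist for all large $n$. The commitment capacity $\mathbb{C}_{REC}$ is the supremum of the achievable rates.

\section{Main Result}\label{sec:main}

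\begin{theorem}[REC commitment capacity~\cite{bjmy}]\label{thm:main}
Let $0<\gamma<\delta<1/2$ and $\kappa:=\frac{\delta-\gamma}{1-2\gamma}$, so that $\gamma*\kappa=\delta$ and $0<\kappa<\delta$. The commitment capacity of the REC$[\gamma,\delta]$ is
\[
\mathbb{C}_{REC}=H(\delta)-H(\kappa).
\]
\end{theorem}

We prove the theorem in the following quantitative form.
\begin{enumerate}[(i)]
\item Every $\epsilon$-secure $(n,R)$-commitment protocol satisfies
\begin{equation}\label{eq:converse}
(1-3\epsilon)\,\ell\le n\big(H(\delta)-H(\kappa)\big)+1+\epsilon .
\end{equation}
\item For $0<R<H(\delta)-H(\kappa)$ there is $\alpha>0$ such that $2^{-\alpha n}$-secure $(n,R)$-commitment protocols exist for all large $n$.
\end{enumerate}
Dividing~\eqref{eq:converse} by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, gives the upper bound on $\mathbb{C}_{REC}$. Statement (ii) gives the lower bound.

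\begin{remark}[Interaction]
The single-letterization in the arXiv version of~\cite{bjmy} uses a Markov chain $V\leftrightarrow X\leftrightarrow Y$ in which $V$ contains the transcript $M$. That chain can fail when Bob's messages depend on his channel outputs, for instance when he announces $\bY$. The proof of~\eqref{eq:converse} does not use it and covers such protocols.
\end{remark}

\section{Converse}\label{sec:converse}

Fix an $\epsilon$-secure protocol and let Bob be honest.

\textbf{Alice's strategy:}
Alice sets the channel to a BSC($\gamma$), whose i.i.d.\ Bernoulli($\gamma$) noise we call $\bN$. She privately draws an i.i.d.\ Bernoulli($\kappa$) vector $\bN'$. She then runs the honest program, except that when it asks her to transmit $X_i$ she transmits $Z_i:=X_i\oplus N_i'$. Thus
\[
\bY=\bZ\oplus\bN=\bX\oplus\bD,\qquad \bD:=\bN\oplus\bN' .
\]
The total noise $\bD$ is i.i.d.\ Bernoulli($\delta$), and $(\bN,\bN')$ is independent of $(C,K_A,K_B)$. The triple $(C,\bX,V_B)$ is the same function of $(C,K_A,K_B,\bD)$ as in an honest run with noise $\bD$. It therefore has the honest distribution, and both soundness and concealment apply to it.

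The next lemma says that Bob could nearly recover $C$ if he were told $\bN$. Otherwise Alice could sample a second explanation of her transmissions and open that one too. The proof is in Appendix~\ref{app:fano}.

\begin{lemma}\label{lem:fano}
Under this strategy, $H(C|V_B,\bN)\le1+3\epsilon\ell$.
\end{lemma}

On the other hand, $\bN$ cannot tell Bob much:
\begin{equation}\label{eq:noise}
I(C;\bN|V_B)\stackrel{(a)}{\le}I(C,V_B;\bN)\stackrel{(b)}{\le}I(C,K_A,K_B,\bD;\bN)\stackrel{(c)}{=}I(\bD;\bN)\stackrel{(d)}{=}n\big(H(\delta)-H(\kappa)\big),
\end{equation}
where
\begin{enumerate}[(a)]
\item is the chain rule;
\item holds because $V_B$ is a function of $(C,K_A,K_B,\bD)$;
\item holds because $(C,K_A,K_B)$ is independent of $(\bD,\bN)$;
\item uses $H(\bD)=nH(\delta)$ and $H(\bD|\bN)=H(\bN')=nH(\kappa)$.
\end{enumerate}
Concealment, \eqref{eq:noise} and Lemma~\ref{lem:fano} now bound the three terms in
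\[
\ell=H(C)=I(C;V_B)+I(C;\bN|V_B)+H(C|V_B,\bN)\le\epsilon+n\big(H(\delta)-H(\kappa)\big)+1+3\epsilon\ell .
\]
This is~\eqref{eq:converse}.\hfill$\square$

\section{Achievability}\label{sec:achieve}

A cheating Alice can hope to open only vectors within distance about $\kappa n$ of the one she sent. A label of about $nH(\kappa)$ bits leaves fewer than $n$ of these, and a short random hash separates them. Bob's uncertainty about $\bX$ drops from $nH(\delta)$ by at most the length of these two announcements, and what is left is used as a key.

Fix $0<R<H(\delta)-H(\kappa)$. Choose $\rho\in(\kappa,1/2)$ close enough to $\kappa$ that
$\eta:=\frac13\big(H(\delta)-H(\rho)-R\big)>0$.
Since $\gamma*\rho>\gamma*\kappa=\delta$, we can also choose $\tau$ with $\delta<\tau<\gamma*\rho$. Put $m:=\lceil nH(\rho)\rceil$ and $t:=\lceil n\eta\rceil$, so that
\begin{equation}\label{eq:budget}
\ell+m+t\le n\big(H(\delta)-2\eta\big)+3 .
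\end{equation}
The labelling comes from the usual random-coding argument for list decoding (cf.~\cite{elias}), given in Appendix~\ref{app:label}.

\begin{lemma}\label{lem:label}
For $n\ge9$ there is a map $\phi:\{0,1\}^n\to\{0,1\}^m$ such that no Hamming ball of radius $\rho n$ contains $n$ points with the same value of $\phi$.
\end{lemma}

Fix such a $\phi$ as part of the protocol. A missing or malformed message is read as all zeros.

\smallskip
$\bullet$ \emph{Commit phase:}

\noindent(C1) Alice sends a uniformly random $\bX\in\{0,1\}^n$ over the REC and announces $A_1:=\phi(\bX)$.

\noindent(C2) Having received $\bY$ and $A_1$, Bob announces a uniformly random $t\times n$ matrix $G$.

\noindent(C3) Alice draws a uniformly random $\ell\times n$ matrix $F$. She announces $A_2:=G\bX$, $F$ and $Q:=C\oplus F\bX$.

\smallskip
$\bullet$ \emph{Reveal phase:}

\noindent(R1) Alice announces an opening $(\bar c,\bar\bx)$.

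\noindent(R2) Bob accepts if and only if
\[
d_H(\bar\bx,\bY)\le\tau n,\qquad\phi(\bar\bx)=A_1,\qquad G\bar\bx=A_2,\qquad\bar c=Q\oplus F\bar\bx .
\]

We show that each of the three security parameters is exponentially small in $n$.

\smallskip
\noindent 1) \underline{\emph{$\epsilon$-sound:}}
An honest opening can fail only the distance test. By Hoeffding's inequality this has probability at most $e^{-2n(\tau-\delta)^2}$, whatever the committed string.

\smallskip
\noindent 2) \underline{\emph{$\epsilon$-concealing:}}
We use the Shannon-entropy form of privacy amplification, following~\cite{bbcm,hayashi}. It is proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
Let $\bX\in\{0,1\}^n$ and $U$ be random variables, and let $F$ be a uniformly random $\ell\times n$ matrix independent of $(\bX,U)$. Then
$\ell-H(F\bX|U,F)\le\bbE\log\big(1+2^\ell P(\bX|U)\big)$.
\end{lemma}

Fix any strategy of Bob, so that $G$ is an arbitrary function of $(\bY,K_B,A_1)$. Put $W:=(\bY,K_B)$ and $A:=(A_1,A_2)$. Then $A$ is a function of $(\bX,W)$ taking at most $2^{m+t}$ values, and $K_B$ is independent of $(\bX,\bY)$. Hence
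\begin{equation}\label{eq:bayes}
P(\bX|W,A)=\frac{P(\bX|\bY)}{P(A|W)},\qquad
\bbE\,\frac1{P(A|W)}=\sum_wP_W(w)\,\big|\{a:P_{A|W}(a|w)>0\}\big|\le2^{m+t}.
\end{equation}
Let $\cB$ be the event $P(\bX|\bY)>2^{-n(H(\delta)-\eta)}$. Since $\bX$ is uniform and the channel is a BSC($\delta$), $-\log P(\bX|\bY)$ is a sum of $n$ bounded i.i.d.\ terms of mean $H(\delta)$. So $\bbP(\cB)$ is exponentially small by Hoeffding's inequality. Now
\begin{align*}
I(C;V_B)&\stackrel{(a)}{\le}I(C;Q|W,A,F)\stackrel{(b)}{\le}\ell-H(F\bX|W,A,F)\stackrel{(c)}{\le}\bbE\log\big(1+2^\ell P(\bX|W,A)\big)\\
&\stackrel{(d)}{\le}(\ell+1)\,\bbP(\cB)+2\cdot2^{\ell+m+t-n(H(\delta)-\eta)},
\end{align*}
where
\begin{enumerate}[(a)]
\item holds because $V_B$ is a function of $(W,A,F,Q)$ and $C$ is independent of $(\bX,W,A,F)$;
\item uses the same independence, $Q=C\oplus F\bX$ and $H(Q)\le\ell$;
\item is Lemma~\ref{lem:hash} with $U=(W,A)$;
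\item bounds the logarithm by $\ell+1$ on $\cB$, and uses $\log(1+u)\le2u$ and~\eqref{eq:bayes} off $\cB$.
\end{enumerate}
By~\eqref{eq:budget} the last term is at most $2^{4-n\eta}$. Thus $I(C;V_B)$ is exponentially small, uniformly over Bob's strategies.

\smallskip
\noindent 3) \underline{\emph{$\epsilon$-binding:}}
A BSC($s$) with $s\in[\gamma,\delta]$ is a BSC$\big(\frac{s-\gamma}{1-2\gamma}\big)$ followed by a BSC($\gamma$), and Alice can simulate the first of these herself. We may therefore assume $s=\gamma$. By averaging we may also fix her private randomness. Her channel input $\bz$ and label $a_1$ are then constants, and her two openings are functions of $G$. Bob receives $\bY=\bz\oplus\bN$, where $\bN$ is i.i.d.\ Bernoulli($\gamma$) and independent of $G$. The list
\[
\cL:=\{\bx:\ d_H(\bx,\bz)\le\rho n,\ \phi(\bx)=a_1\}
\]
does not depend on $G$, and $|\cL|<n$ by Lemma~\ref{lem:label}.

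Suppose that Bob accepts both $(\bar c,\bar\bx)$ and $(\hat c,\hat\bx)$, with $\bar c\neq\hat c$. By (R2), the vectors $\bar\bx$ and $\hat\bx$ are distinct, both have label $a_1$, and $G\bar\bx=G\hat\bx$. So one of the following events occurs.
\begin{itemize}
\item \emph{Two distinct elements of $\cL$ collide under $G$.} By~\eqref{eq:collision} this has probability at most $n^22^{-t}$.
\item \emph{Some $\bx\in\{\bar\bx,\hat\bx\}$ has $d_H(\bx,\bz)>\rho n$ and $d_H(\bx,\bY)\le\tau n$.} Condition on $G$, which fixes both vectors. If $d_H(\bx,\bz)>\rho n$, then $d_H(\bx,\bY)$ is a sum of $n$ independent bits with mean
\[
\gamma n+(1-2\gamma)\,d_H(\bx,\bz)>(\gamma*\rho)\,n .
\]
By Hoeffding's inequality, applied to each of the two vectors, this event has probability at most $2e^{-2n(\gamma*\rho-\tau)^2}$.
\end{itemize}
Both bounds are exponentially small. This proves (ii) and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

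\begin{remark}[Varying crossover and efficiency]
The reduction to $s=\gamma$ works one channel use at a time, so the protocol remains binding if Alice picks a different $s_i\in[\gamma,\delta]$ for each use.

The map $\phi$ is not explicit, but the proof of Lemma~\ref{lem:label} needs only $n$-wise independent labels. For a polynomial-time protocol, Bob can first announce a random polynomial of degree less than $n$ over $\mathbb{F}_{2^n}$, with $\phi(\bx)$ defined as the first $m$ bits of its value at $\bx$. This costs one more message and adds at most $4^n/n!$ to the binding error. The bounds for soundness and concealment hold for every $\phi$.
\end{remark}

\section{Concluding Remarks and Discussion}\label{sec:conclusion}

The two halves of the proof read the capacity formula in two ways. In the converse it is the information that the honest noise carries about the noise Alice cannot remove. In the protocol it is Bob's uncertainty minus the cost of locating a point in a ball of radius $\kappa n$.

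Theorem~\ref{thm:main} also bounds the capacity of channels that both parties can alter. Suppose $\delta<\gamma*\gamma$, so that $\kappa<\gamma$, and define $\nu\in(0,\gamma)$ by $\nu*\kappa=\gamma$. Over the REC$[\nu,\gamma]$, instruct Bob to add independent Bernoulli($\kappa$) noise to each output. Honest parties then have a BSC($\delta$), a dishonest Alice obtains a crossover probability in $[\gamma,\delta]$, and a dishonest Bob has a BSC($\gamma$). Every $\epsilon$-secure protocol for the UNC$[\gamma,\delta]$ thus gives one for the REC$[\nu,\gamma]$, whose capacity is $H(\gamma)-H(\kappa)$. This recovers the UNC upper bound of~\cite{cdn} without the assumption $I(M;\bY|\bX)=0$ made there.

The same reduction applies to the two-sided elastic channel GEC$[\gamma,\gamma,\delta]$ of~\cite{bjmy}, in which the honest crossover probability is $\delta$ and either cheater can lower it to $\gamma$. For $\delta<\gamma*\gamma$ its capacity is therefore at most $H(\gamma)-H(\kappa)$. This agrees with the closing remarks of~\cite{cdn} and is strictly below the value $\mathbb{C}_{REC}$ conjectured in~\cite{bjmy}. See~\cite{aware} for further work on unreliable channels.

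\appendices

\section{Proof of Lemma~\ref{lem:fano}}\label{app:fano}

Let $\Pi:=(\bZ,M)$, with its entries listed in the order in which they are sent. Put $\Omega_A:=(C,K_A,\bN')$ and $\Omega_B:=(K_B,\bN)$; these are independent. Each entry sent by Alice is a function of $\Omega_A$ and the earlier entries. Since $Y_i=Z_i\oplus N_i$, each entry sent by Bob is a function of $\Omega_B$ and the earlier entries. So every event $\{\Pi=\pi\}$ is the intersection of a condition on $\Omega_A$ with a condition on $\Omega_B$; this is the rectangle property of protocols~\cite{kn}. It follows that $\Omega_A$ and $\Omega_B$ remain independent given $\Pi$. As $(C,\bX)$ is a function of $(\Omega_A,\Pi)$ and $V_B$ is a function of $(\Omega_B,\Pi)$, we have the Markov chain
\[
(C,\bX)\leftrightarrow\Pi\leftrightarrow V_B .
\]

Alice knows $\Pi$. Let her draw $(\hat C,\hat\bX)$, with fresh randomness, from the conditional distribution of $(C,\bX)$ given $\Pi$. By the Markov chain, $(\hat C,\hat\bX,V_B)$ has the same distribution as $(C,\bX,V_B)$, which is the honest one. By soundness, each of the openings $(C,\bX)$ and $(\hat C,\hat\bX)$ is rejected with probability at most $\epsilon$. By binding, the probability that both are accepted and $\hat C\neq C$ is at most $\epsilon$. Hence $\bbP(\hat C\neq C)\le3\epsilon$.

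Finally, $\Pi=(\bY\oplus\bN,M)$ is a function of $(V_B,\bN)$, and $C\leftrightarrow\Pi\leftrightarrow\hat C$ is a Markov chain. Fano's inequality gives
\[
H(C|V_B,\bN)\le H(C|\Pi)\le H(C|\hat C)\le1+3\epsilon\ell .
\]

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}

Choose the values of $\phi$ independently and uniformly. There are $2^n$ balls of radius $\rho n$, each with $b$ points, where $b\le2^m$ by the volume bound and $b\le2^n$. The probability that some ball contains $n$ points with a common label is at most
\[
2^n\binom bn2^{-m(n-1)}\le\frac{2^n\,b}{n!}\Big(\frac b{2^m}\Big)^{n-1}\le\frac{4^n}{n!},
\]
which is less than $1$ for $n\ge9$.

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Since $F$ is independent of $(\bX,U)$,
\[
\ell-H(F\bX|U,F)=\bbE\log\Big(2^\ell\sum_{\bx}P_{\bX|U}(\bx|U)\,\mathbf 1\{F\bx=F\bX\}\Big).
\]
Fix $(\bX,U)$ and average the sum over $F$. The term $\bx=\bX$ contributes $P(\bX|U)$, and by~\eqref{eq:collision} the other terms together contribute at most $2^{-\ell}$. Jensen's inequality for the logarithm now gives the lemma.

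\end{document}
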